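# Sparse Subspace Clustering Connects Separated Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering (SSC) links each data point to the points in its minimum-$\ell_1$ representation. Conditions that exclude links between different subspaces are well known. Correct clustering also requires the points of each subspace to form a connected graph, and this can fail in dimension four and above. We study this connectivity problem for multi-modal data. Fix any dimension, and draw $N$ points from a density supported on finitely many disjoint $C^2$ domains of the sphere. The gaps between the domains are arbitrary, and the density may vanish polynomially at their boundaries. We prove that the SSC graph is connected with probability at least $1-\exp(-N^c)$. Thus SSC crosses the gaps that disconnect nearest-neighbor graphs. Some regularity is necessary: in every dimension $d\ge4$ we construct a $C^\infty$ density for which, along a sequence of sample sizes, the graph splits into two halves with probability tending to one.

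## 1 Introduction

Sparse subspace clustering (Elhamifar and Vidal, 2013) is a standard method for segmenting data that lie on a union of linear subspaces. It writes each point as the combination of the others with the smallest $\ell_1$ norm, links it to the points it uses, and reads the clusters off the resulting graph.

The components of this graph are the true clusters when two things hold: no edge joins different subspaces, and the points of each subspace are connected. The first requirement is well understood. The second is known as the graph connectivity problem. Nasihatkon and Hartley (2011) proved that general position suffices in dimension at most three, and built a disconnected configuration in dimension four. This leaves a statistical question: *for which distributions on a subspace is the SSC graph of a large sample connected?*

**Multi-modal data.** Probabilistic analyses of subspace clustering usually take the points to be uniform on the unit sphere of each subspace. A real class may instead occupy several separated regions of its subspace, as with a face photographed under a few kinds of lighting. This is the setting in which over-segmentation looks most likely. Ackermann et al. (2016) observed that such data give almost disconnected SSC graphs, and a nearest-neighbor graph falls apart completely. To our knowledge, it has remained open whether the SSC graph itself falls apart.

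### 1.1 Main contributions

Let the data on a $d$-dimensional subspace have a density $f$ on a compact $C^2$ domain $\Omega$ of the unit sphere, with
$$f(z)\asymp \operatorname{dist}(z,\partial\Omega)^\alpha\qquad\text{for some }\alpha\ge0 .$$
The domain may have any finite number of connected components, which we call *modes*. We prove that
$$\mathbb P(\text{the SSC graph is disconnected})\le \exp(-N^c)$$
for all large $N$. No condition is placed on the shapes of the modes or on the distances between them. Under the standard conditions that exclude false edges, the components of the SSC graph are therefore exactly the true clusters.

We also show that the result does not extend to all densities. For every $d\ge4$ it fails for the uniform distribution on a suitable countable union of smooth domains. It also fails for a suitable $C^\infty$ density.

### 1.2 Related works

**Guarantees for subspace clustering.** Elhamifar and Vidal (2013), Soltanolkotabi and Candès (2012) and Soltanolkotabi et al. (2014) give conditions that exclude false edges, but do not prove connectivity. Exact clustering is known for thresholding and greedy methods under uniform sampling (Heckel and Bölcskei, 2015; Park et al., 2014).

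**The connectivity problem.** The closest works are Nasihatkon and Hartley (2011), whose points near two orthogonal circles are the model for our counterexample, and Ackermann et al. (2016). Other work changes the algorithm. Elhamifar and Vidal (2013) and Wang et al. (2016) merge components that span the same subspace, and Chen et al. (2020) use dropout. We analyze the original graph.

**Techniques.** The link between convex hulls and Delaunay triangulations is classical (Brown, 1979). From percolation we borrow local enhancements (Aizenman and Grimmett, 1991) and the merging of large clusters by sprinkling (Benjamini and Tassion, 2017). Graphs in which each vertex lies in the convex hull of its out-neighbors also arise as balanced random environments (Berger and Deuschel, 2014). Planting points in caps of mass $1/N$ is standard for random polytopes (Reitzner, 2005). Conditioning on the active constraints of a random program is standard in scenario optimization (Campi and Garatti, 2008).

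### 1.3 Notation

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and set $D=d-1$. The closed ball with center $z$ and radius $t$, geodesic or Euclidean, is $B(z,t)$. A set $A$ is *symmetric* if $A=-A$. We fix unit vectors $v_1,\dots,v_D$ forming a regular simplex centered at the origin of $\mathbb R^{D-1}$.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$ and on the distribution but not on $N$. *With high probability* (w.h.p.) means with probability at least $1-\exp(-N^c)$ for all large $N$.

## 2 Problem formulation

### 2.1 Preliminaries

**The SSC graph.** Given unit vectors $x_1,\dots,x_N$, SSC solves for each $i$
$$\min\|c\|_1\quad\text{subject to}\quad x_i=\sum_{j\ne i}c_jx_j, \tag{1}$$
and joins $i$ to every $j$ with $c_j\neq0$. Connectivity concerns one subspace at a time, so we identify that subspace with $\mathbb R^d$.

Put $X=\{\pm x_1,\dots,\pm x_N\}$, with $N>d$. Call $X$ *generic* if any $d$ of the $x_i$ are linearly independent and no affine hyperplane missing the origin contains $d+1$ points of $X$. A sample from a density is almost surely generic.

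**Empty caps.** For generic $X$, the ray through $x\in X$ leaves $\operatorname{conv}(X\setminus\{\pm x\})$ through the relative interior of a simplicial facet. The vertex set $F(x)$ of this facet is the signed support of the unique solution of (1). It is the only basis $F\subset X\setminus\{\pm x\}$ of $\mathbb R^d$ with the following two properties.

- **(E1)** The point $x$ is a linear combination of $F$ with positive coefficients.
- **(E2)** If $\nu$ satisfies $\langle\nu,y\rangle=1$ for all $y\in F$, then the cap $\{z\in\mathbb S:\langle\nu,z\rangle>1\}$ contains no point of $X$ other than $x$.

Denote this vector by $\nu_x$ and its cap by $\operatorname{Cap}(x)$. By duality, $\nu_x$ maximizes $\langle\nu,x\rangle$ subject to $\langle\nu,y\rangle\le1$ for $y\in X\setminus\{\pm x\}$, and $\langle\nu_x,x\rangle=\|c\|_1>1$.

Let $G$ be the graph on $X$ with edges $x\to y$ for $y\in F(x)$, in which $x$ is identified with $-x$. Its undirected version is the SSC graph, and "component" always refers to that version. We draw each edge as a geodesic arc, which lies in the closure of $\operatorname{Cap}(x)$.

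**Charts.** The *chart at $o\in\mathbb S$ with scale $\rho$* sends $y\in o^\perp\cong\mathbb R^D$ to $(o+\rho y)/\sqrt{1+\rho^2|y|^2}$. In a chart, geodesics are straight, and (E1) says that $x$ is interior to the simplex $F(x)$. A cap takes the form $\{g>0\}$, where
$$g=h-\phi_\rho,\qquad h\text{ is affine},\qquad \phi_\rho(y)=\frac{\sqrt{1+\rho^2|y|^2}-1}{\rho^2}. \tag{2}$$
As $\rho\to0$, $\phi_\rho$ converges to $|y|^2/2$ in $C^2$ on bounded sets.

**Climbing curves.** Let $\varphi$ be a nonconstant affine function on a chart containing $x\in X$. Its level set through $x$ spans a linear hyperplane, and by (E1) the set $F(x)$ has a point on each side. So $\varphi$ strictly increases along some edge out of $x$. Repeating this gives a *climbing curve* for $\varphi$. Since $X$ is finite, the curve leaves every bounded subset of the chart.

### 2.2 Assumptions

Changing the signs of data points does not change the graph. We therefore take the distribution $\mu$ to be symmetric.

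**Assumption 1 (Finitely many smooth modes).** The support $\Omega\subseteq\mathbb S$ of $\mu$ is a compact $D$-dimensional submanifold with $C^2$ boundary.

Let $\delta(z)$ be the signed distance from $z$ to $\partial\Omega$, positive inside $\Omega$. We call it the *depth* of $z$, and set $\delta\equiv1$ if $\Omega=\mathbb S$. Write $\Omega_t=\{\delta\ge t\}$. In a fixed collar of $\partial\Omega$ the function $\delta$ is $C^2$, and $n=\nabla\delta$ is the inward unit normal. Let $\varrho>0$ be the inradius of $\operatorname{conv}\Omega$.

**Assumption 2 (Polynomial decay).** For some $\alpha\ge0$ and $\kappa\ge1$, the distribution $\mu$ has a density $f$ with $\kappa^{-1}\delta^\alpha\le f\le\kappa\delta^\alpha$ on $\Omega$.

The density need not be continuous. When $\alpha>0$ it is not bounded below near $\partial\Omega$.

## 3 Main results

### 3.1 Algorithm

We study noiseless SSC in its basic form. It solves (1) for every point, with the whole data set as the dictionary, and outputs the components of the graph. Equivalently, it clusters by the kernel of the graph Laplacian. It has no tuning parameter and no merging step.

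### 3.2 Theoretical guarantees

The proofs of the following results are in Appendix A.

**Theorem 1.** *Let $d\ge3$ and let $\mu$ satisfy Assumptions 1 and 2. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, the SSC graph of $N$ independent samples from $\mu$ is connected with probability at least $1-\exp(-N^c)$.*

**Corollary 1.** *Let $V_1,\dots,V_m$ be subspaces of dimension at least three. On the unit sphere of $V_i$, draw $N_i$ independent points from a distribution satisfying Assumptions 1 and 2, with inradius $\varrho_i$. Let $\theta_{ij}$ be the smallest principal angle between $V_i$ and $V_j$. Suppose that the subspaces are independent, or that $\cos\theta_{ij}<\varrho_i$ for all $i\ne j$. If all $N_i$ are large, then with probability at least $1-\sum_i\exp(-N_i^c)$ the components of the SSC graph are exactly the $m$ true clusters.*

The next theorem shows that having a density is not enough.

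**Theorem 2.** *For every $d\ge4$ there are a distribution $\mu$ on $\mathbb S$ and sample sizes $N_j\to\infty$ with the following property. With probability tending to one, a sample of size $N_j$ splits into two sets of size $(1/2+o(1))N_j$ with no SSC edge between them. One can take $\mu$ to be uniform on a countable union of disjoint smooth domains. One can instead take $\mu$ to have a $C^\infty$ density.*

We comment on the scope of these results.

- *Comparison with nearest neighbors.* Suppose there are two modes that are not antipodal. Every point has order $N$ sample points closer to it than the nearest gap is wide. The $q$-nearest-neighbor graph is then disconnected w.h.p. for every $q=o(N)$. SSC is connected with only $d$ out-edges per point.
- *Role of the assumptions.* The first example in Theorem 2 has smooth modes and a constant density, but infinitely many modes. The restriction $d\ge4$ is necessary, by Nasihatkon and Hartley (2011).
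- *Edge weights.* If $x=\sum_{y\in F(x)}c_yy$, then $\sum_yc_y(1-\langle x,y\rangle)=\langle\nu_x,x\rangle-1$, which tends to zero by (3) below. So edges between modes have small weights, in agreement with Ackermann et al. (2016). Our guarantee concerns components, and says nothing about the largest-eigengap heuristic.

## 4 Analysis

We outline both proofs here. The lemmas are proved in Appendix B.

**Proof sketch of Theorem 1.** In Lemmas 1–4, $X=X_+\cup(-X_+)$, where $X_+$ is a Poisson process of intensity $N\mu$. Set
$$r_0=N^{-1/(D+\alpha)},\qquad \tau=r_0^{2/3}.$$
The length $r_0$ is the spacing of the sample near $\partial\Omega$, and $\tau^2\ll r_0\ll\tau$. For the constant $K$ of the next lemma, call a point *deep* if $\delta\ge Kr_0$ and *shallow* otherwise.

**Lemma 1 (Deep points).** *There is a constant $K$ such that, w.h.p., (a) every point of $\Omega$ is within distance $\tau$ of $X$, and (b) the deep points of each mode lie in one component of $G$.*

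The obstacle is that adding a data point can destroy edges. We find a local change that only adds connections: replacing one point by a tiny polytope.

Part (a) also controls the dual vectors. Apply it to $z\in\Omega$ and to a point of $\Omega$ at distance $3\tau$ from $z$. This shows that $z$ is within $4\tau$ of $X\setminus\{\pm x\}$, so $\langle\nu_x,z\rangle\le1+4\tau|\nu_x|$. Since $\max_{z\in\Omega}\langle\nu_x,z\rangle\ge\varrho|\nu_x|$, we obtain
$$|\nu_x|\le\frac1{\varrho-4\tau},\qquad \langle\nu_x,z\rangle\le1+C\tau\qquad(x\in X,\ z\in\Omega). \tag{3}$$

Edges out of shallow points can have any length, so they cannot be analyzed at a single scale. We reach shallow points through their incoming edges instead.

**Lemma 2 (Anchors).** *There are constants $L,c>0$ such that the following holds for large $N$. For each shallow location $x\in\Omega$ there is an event $\mathcal A(x)$, of probability at least $c$, determined by the deep points in $B(x,Lr_0)$. If $x\in X$ and $\mathcal A(x)$ holds, then some deep point of this ball has an edge to a shallow point of this ball.*

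A set of shallow points that is closed under out-edges contains polynomially many well-separated points. Each of them has an independent chance of being anchored. This gives the next lemma.

**Lemma 3 (No shallow component).** *W.h.p., every component of $G$ contains a deep point.*

It remains to cross the gaps. Near the narrowest part of a gap there is a $(d-2)$-parameter family of empty caps touching both sides. It gives order $N^{(d-2)/(d+2\alpha)}$ independent chances to create a crossing edge with both ends anchored.

**Lemma 4 (Bridges).** *Partition $\Omega$ into two nonempty symmetric unions of modes, $\Omega'$ and $\Omega''$. W.h.p., some component of $G$ contains a deep point of $\Omega'$ and a deep point of $\Omega''$.*

**Proof sketch of Theorem 2.** Write $z=(a,b)\in\mathbb R^2\times\mathbb R^{d-2}$, and put
$$H_1(s)=\{z\in\mathbb S:|b|\le s\},\qquad H_2(s)=\{z\in\mathbb S:|a|\le s\}.$$
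A *cage of level $s$* is a finite symmetric family of disjoint circles. Half of them have the form
$$t\mapsto(a_1\cos t+a_2\sin t,\ b_0),\qquad a_1\perp a_2,\quad|a_1|=|a_2|=\sqrt{1-s^2},\quad|b_0|=s.$$
The other half have the same form with the two factors exchanged. A densely sampled cage shields everything inside it.

**Lemma 5 (Cages).** *Let $1/4\le s'<s\le1/3$. There are a cage of level $s$ and a number $\theta>0$ such that, for every $\theta'>0$ and all small enough $w>0$, the following holds. Take a symmetric set of points on the cage whose consecutive parameter gaps on every circle lie in $[\theta',\theta]$. Move each point by at most $w$, and add any finite number of points of $H_1(s')\cup H_2(s')$. If the resulting set is symmetric and generic, its graph has no edge between $H_1(0.34)$ and $H_2(0.34)$.*

We nest infinitely many thickened cages of rapidly decreasing mass. At sample size $N_j$, the $j$th cage is the outermost one that has been sampled.

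## 5 Discussion

Finitely many smooth modes cannot disconnect the SSC graph of a large sample, however far apart they are. Infinitely many can. Three questions remain. First, the dimension is fixed throughout, and our compactness arguments give no explicit value of $N_0$. Second, we do not know whether finitely many modes with corners are always connected, since Lemmas 3 and 4 use smoothness. Third, the proofs rely on the equality constraint in (1) and do not cover the Lasso with noisy data.

## A Proof of theorems

### A.1 Proof of Theorem 1

Apply Lemmas 1 and 3, and apply Lemma 4 to each of the finitely many partitions. By Lemma 1, the deep points of each mode belong to one component, which is shared with the antipodal mode. By Lemma 3, every component arises in this way. If there were two components, the modes belonging to one of them and the remaining modes would contradict Lemma 4.

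So $G$ is connected w.h.p. in the Poisson model. Conditioning on $|X_+|=N$ multiplies the failure probability by $O(\sqrt N)$, which is absorbed by decreasing $c$. ∎

### A.2 Proof of Corollary 1

We use the usual dual certificate argument (Soltanolkotabi and Candès, 2012). For a data point $x\in V_i$, let $\nu_x\in V_i$ be its dual vector within $V_i$. Under the angle condition, (3) gives $|\langle\nu_x,y\rangle|<1$ w.h.p. for every unit vector $y$ in another subspace. If the subspaces are independent, extend the functional $\langle\nu_x,\cdot\rangle$ by zero on the others.

In both cases the functional is dual optimal for the full program and has strict slack outside $V_i$. By complementary slackness, the full solution equals the solution within $V_i$. Now apply Theorem 1 to each subspace. ∎

### A.3 Proof of Theorem 2

Take $1/4=s_0<s_1<\dots<1/3$ and $s_j'=(s_{j-1}+s_j)/2$. Lemma 5, applied to $(s_j',s_j)$, gives a cage and a number $\theta_j$.

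Choose $n_j\ge j$, and then $\theta_j'>0$, with the following property. For any sample size in $[n_j/2,2n_j]$, a symmetrized uniform sample from the cage has all gaps in $[\theta_j',\theta_j]$ with probability at least $1-1/j$.

Let $U_j$ be the closed $w_j$-neighborhood of the cage. Take $w_j$ small enough for Lemma 5, and so that all tubes are disjoint and $U_j\subset H_1(s_{j+1}')\cup H_2(s_{j+1}')$. Let $\mu_j$ be a distribution on $U_j$ whose density depends only on the distance to the cage. By rotational symmetry, its projection onto the cage is uniform. Put $\mu=\sum_j\pi_j\mu_j$, with weights satisfying
$$\sum_{i>j}\pi_i\le\frac{\pi_j}{jn_j}. \tag{4}$$

For the first example, take $\mu_j$ uniform and $\pi_j$ proportional to the volume of $U_j$. Then (4) holds if the $w_j$ decrease fast enough. For the second, take smooth bump densities, and weights decreasing fast enough that (4) holds and the series converges in $C^\infty$.

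Let $N_j=\lceil n_j/\pi_j\rceil$. With probability tending to one, no sample falls in $\bigcup_{i>j}U_i$, between $n_j/2$ and $2n_j$ samples fall in $U_j$, and their projections have all gaps in $[\theta_j',\theta_j]$. All other samples lie in $H_1(s_j')\cup H_2(s_j')$, so Lemma 5 applies. Each side has mass $1/2$, which gives the stated sizes. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

We choose constants in the order $\varepsilon$, $R$, $(M,\gamma)$, $K$, $P$, $\eta$, and then take $N$ large. All constructions are symmetric, and antipodal objects count as one.

**Step 1: blocks and cells.** The local spacing is $r(z)=(N\delta(z)^\alpha)^{-1/D}$, which is at most $r_0$ on $\Omega_{r_0}$. Given $R\ge5$, take $K\ge2000R$ so large that $\delta^\alpha$ and $r$ vary by a factor of at most two on $B(o,300Rr_0)$ for every $o\in\Omega_{Kr_0/4}$. Let $r_K=K^{-\alpha/D}r_0$ be the spacing at depth $Kr_0$.

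Take a maximal disjoint family of balls $B(o,Rr(o)/4)$ with centers in $\Omega_{Kr_0/2}$. The balls $B(o,Rr(o))$ are the *blocks*. There are $O(N)$ of them, and they cover $\Omega_{Kr_0/2}$. Each block has its chart at $o$ with scale $Rr(o)$. Write $B_t$ for the ball $B(0,t)$ in that chart. The set $B_{51}$ of a block meets the corresponding set of at most $\Delta=\Delta(d)$ blocks, including itself.

In the same way, cover $\Omega_{Kr_0/4}$ by disjoint *cells*. A cell with center $z$ contains $B(z,\eta r(z))$ and is contained in $B(z,3\eta r(z))$.

Let $P\subset B(0,1/2)\subset\mathbb R^D$ be a polytope, and let $Z$ consist of its vertices and edge midpoints. View a cell in the chart at its center $z$ with scale $\eta r(z)$. The cell holds a *gadget* if it has exactly one point of $X$ within distance $\eta$ of each element of $Z$, and no other point. A cell is *simple* if it holds a single point or a gadget.

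Condition on which cells are simple and on all points outside them. The contents of the simple cells are then independent, and each is a gadget with probability at least a constant $p>0$.

**Step 2: good blocks.** Let $\mathcal K$ be the family of sets $\Lambda\subset B_{50}$ with at most $M$ points such that:

- every closed unit ball contained in $B_{50}$ meets $\Lambda$;
- for distinct points $y_i\in\Lambda$, the determinants with $D+1$ rows $(1,y_i)$, and those with $D+2$ rows $(1,y_i,|y_i|^2)$, have absolute value at least $\gamma$.

This family is compact. No member has $D+1$ points on a hyperplane or $D+2$ points on a sphere. A block is *good* if every cell meeting its $B_{50}$ is empty or simple, and the centers of simple cells that lie in $B_{50}$ form a set $\Lambda\in\mathcal K$. Otherwise it is *bad*.

Each block can be made good with probability at least $1-\varepsilon$. Indeed, the intensity of $X$ on $B_{51}$ lies between $cR^D$ and $CR^D$, with constants depending only on $d$ and $\kappa$. Choose $R$ so that, with probability at least $1-\varepsilon/2$, every ball of radius $1/2$ in $B_{50}$ contains a point. By comparison with a homogeneous process, choose $M$ and $\gamma$ so that, with the same probability, $B_{51}$ has at most $M$ points and their determinants are at least $2\gamma$ in absolute value. For small $\eta$, these events imply that the block is good.

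A *chain* is a sequence of distinct blocks in which consecutive blocks intersect. Put $k=\lfloor\tau/(10Rr_0)\rfloor\asymp r_0^{-1/3}$. Among any $k/2$ blocks, at least $k/(2\Delta)$ have disjoint sets $B_{51}$ and are therefore independent. So the probability that some chain of $k$ blocks is at least half bad is at most
$$CN(2\Delta)^k\varepsilon^{k/(2\Delta)}\le CNe^{-k}$$
for small $\varepsilon=\varepsilon(d)$. Assume from now on that there is no such chain. Blocks have diameter at most $2Rr_0$, so:

> **(P)** If a family of blocks covers a connected set of diameter at least $\tau/5$, then at least $k/2$ good blocks of the family meet that set.

Next, let $z\in\Omega_{Kr_0-r_K}$ lie in a good block with center $o$. Move from $z$ a distance $1.5Rr(o)$ along $n$, or in any direction if $z$ is outside the collar. There is a point of $X$ within $1.1Rr(o)$ of the new location. In the collar its depth is at least $\delta(z)+0.4Rr(o)$, and $r(o)\ge r_K/2$ whenever $\delta(z)<Kr_0$. So this point is deep, and we have:

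> **(Q)** If $z\in\Omega_{Kr_0-r_K}$ lies in a good block, then some deep point of $X$ lies in the set $B_8$ of every block containing $z$.

From any $z\in\Omega_{Kr_0}$, draw an inward arc of length $\tau/5$. By (P) and (Q), there is a deep point within $\tau/3$ of $z$. This holds for any contents of the simple cells, and it proves part (a).

**Step 3: gadgets only add connections.** Let $\Lambda\in\mathcal K$ and $v\in\Lambda\cap B_{20}$. Let $F_\Lambda(v)$ be the vertex set of the Delaunay simplex of $\Lambda\setminus\{v\}$ that contains $v$. Let $\operatorname{Del}_\Lambda(v)$ be the set of other points of $\Lambda$ whose closed Voronoi regions touch that of $v$. Shrinking the circumscribed ball of $F_\Lambda(v)$ toward any one vertex, until $v$ is on its boundary, shows that $F_\Lambda(v)\subseteq\operatorname{Del}_\Lambda(v)$.

**Claim 1.** *There is a polytope $P$ such that the following holds for small $\eta$ and large $N$, in every good block and for any generic contents of the simple cells.*

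1. *If the closure of $\operatorname{Cap}(x)$ meets $B_{21}$, its diameter in the chart is less than $6.5$.*
2. *If the cell of $v\in\Lambda\cap B_{20}$ holds a single point, its out-edges go to exactly the cells of $F_\Lambda(v)$.*
3. *If that cell holds a gadget, the gadget is connected by its internal edges. Its other out-edges go to exactly the cells of $\operatorname{Del}_\Lambda(v)$.*

The proof is in Appendix C.1. Call a simple cell *stable* if its center lies in $B_{20}$ for some good block, and *free* if its center lies in $B_{10}$ for some good block. Condition also on the contents of all cells that are not free. A *node* is a stable cell or a point of $X$ outside the stable cells. Every node is internally connected.

By part 1, a closed cap that meets a free cell contains only points of stable cells. So an edge with an endpoint outside the stable cells comes from a closed cap that avoids all free cells. By (E1) and (E2), such an edge does not depend on the contents of the free cells. Edges between stable cells are described by parts 2 and 3.

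Hence the graph on nodes is a fixed graph $G_0$, together with the edges from each free gadget to its Delaunay neighbors. The graph $G_0$ comes from any generic configuration $X^0$ in which each free cell holds a single point. Fix such an $X^0$.

Say that a block *sees* a node if that node has a point of $X^0$ in $B_8$. If all simple cells with centers in the set $B_{10}$ of a good block hold gadgets, then all nodes seen by that block are connected. Indeed, the segment between two of their centers lies in $B_9$, so it meets only Voronoi regions of centers in $B_{10}$.

**Step 4: many blocks can merge components.** Fix a mode. Take any partition of the nodes into *classes* that are unions of components of $G_0$. A node is *marked* if it meets the intersection of the mode with $\Omega_{Kr_0}$. A class is marked if it contains a marked node. A good block is *mixed for* a marked class $A$ if it sees a node of $A$ and a node of another marked class.

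Suppose that there are at least two marked classes. We show that each marked class $A$ has at least $k/2$ mixed blocks.

The intersection of the mode with $\Omega_{Kr_0}$ is connected, and each of its points is within $\tau/3$ of a deep point of $X^0$. So there are points $x,x'\in X^0$ in marked nodes, at distance at most $2\tau/3$, with $x$ in $A$ and $x'$ in another class. For small $\eta$, both have depth at least $Kr_0-r_K/2$.

Work in the chart at $x$ with scale one. If $x$ is in the collar, let $\varphi$ be the affine Taylor approximation of $\delta$ at $x$. Otherwise let $\varphi$ be any nonconstant affine function. Put
$$W=B(0,3\tau)\cap\{\varphi\ge\min(\varphi(x),\varphi(x'))\}.$$
The Taylor error is $O(\tau^2)=o(r_K)$, so $W\subset\Omega_{Kr_0-r_K}$.

Let $\Gamma$ and $\Gamma'$ be climbing curves for $\varphi$ in $X^0$, started at $x$ and $x'$ and stopped on reaching $\{|y|=3\tau\}$. They lie in $W$. Since $D\ge2$, their endpoints are joined by an arc in $W\cap\{|y|=3\tau\}$. Since $W$ is convex, there is a continuous map $\Psi:[0,1]^2\to W$ whose left, right, bottom and top sides trace $\Gamma$, $\Gamma'$, the segment $xx'$ and this arc.

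Let $E$ be the preimage under $\Psi$ of the union of all blocks that are bad or mixed for $A$. Suppose that a path joins the left and right sides and avoids $E$. Its image is covered by good, unmixed blocks. Among them choose a sequence from $\Gamma$ to $\Gamma'$ in which consecutive blocks share a point of $W$.

The first block meets an edge of $\Gamma$, so it sees $A$ by Claim 1(1). By (Q), consecutive blocks see a common marked node. As no block in the sequence is mixed, each one sees $A$. But the last block also sees the class of $x'$, which is a contradiction.

By Lemma 6, a connected subset of $E$ joins the bottom and top sides. Its image has diameter at least $\tau$. By (P), at least $k/2$ good blocks are mixed for $A$.

**Step 5: merging.** Give each free cell one independent coin, of success probability $p/\Delta$, for each good block whose $B_{10}$ contains its center. Couple the contents so that the cell holds a gadget whenever one of its coins succeeds. A good block is *on* if all of its own coins succeed. These events are independent, and each has probability at least $p'=(p/\Delta)^M$.

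We may therefore give the good blocks independent rate-one exponential clocks such that every block that rings by time $p'$ is on. Start from the components of $G_0$. When a block rings, merge all the classes it sees. By Step 3, each class at time $p'$ lies in a component of $G$.

Let $J_t$ be the number of marked classes at time $t$. A block that sees $j\ge2$ marked classes has not yet rung, and ringing lowers $J_t$ by $j-1\ge j/2$. By Step 4, $J_t$ decreases at expected rate at least $kJ_t/4$ while $J_t\ge2$. Thus $\mathbb P(J_{p'}\ge2)\le J_0e^{-kp'/4}$. Since $J_0\le|X|$, removing the conditioning gives a failure probability of at most $2Ne^{-kp'/4}$. A union bound over the modes proves part (b). ∎

### B.2 Proof of Lemma 2

Use the chart at $x$ with scale $r_0$, with the last coordinate along $n(x)$. Put $H=K+1$. The point $(0,H)$ is interior to the simplex with vertices $0,(v_1,2H),\dots,(v_D,2H)$.

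Take small fixed balls around $(0,H)$ and around each $(v_i,2H)$. Choose them so that, for any points $y_0,y_1,\dots,y_D$ in the respective balls, the simplex $\{0,y_1,\dots,y_D\}$ contains $B(y_0,c)$, and $y_0$ has a smaller last coordinate than $y_1,\dots,y_D$. For large $N$ these balls consist of deep points.

Let $\mathcal A(x)$ be the event that the deep points in $B(x,Lr_0)$ are exactly one point in each of these balls. In the chart, the intensity is bounded above on bounded sets and bounded below on the balls. So $\mathbb P(\mathcal A(x))\ge c$ for any large fixed $L$.

Suppose that $x\in X$ and $\mathcal A(x)$ holds. Write $\operatorname{Cap}(y_0)=\{h>\phi_{r_0}\}$ as in (2). By (E2), $h(0)\le0$ and $h(y_i)\le C$ for $i\ge1$, while $h(y_0)>0$. Hence $h\le C$ on $B(y_0,c)$, and $|\nabla h|\le C$.

The closed cap therefore lies in $\{\phi_{r_0}(y)\le C|y|\}$. This set has bounded radius, independently of $L$, so we may fix $L$ such that $F(y_0)\subset B(x,Lr_0)$. By (E1), some point of $F(y_0)$ has a smaller last coordinate than $y_0$. It is not one of the $y_i$, so it is shallow. ∎

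### B.3 Proof of Lemma 3

Call a set *spread* if it contains $\lceil N^{c_0}\rceil$ points that are pairwise at distance at least $\sqrt\tau$ and lie in a ball of radius $1/10$.

**Claim 2.** *There is $c_0>0$ such that, for large $N$ and on the event of Lemma 1(a), every nonempty set of shallow points of $X$ that is closed under out-edges is spread.*

The proof is in Appendix C.2. Let $X^{\rm sh}$ be the set of shallow points of $X$. For a generic symmetric set $S$, let $U(S)$ be the union of the caps computed from $S$ alone. Call such a set $S\subseteq X^{\rm sh}$ *self-contained* if:

- in the graph of $S$ alone, some vertex reaches all the others by directed paths; and
- $X^{\rm sh}\setminus S$ avoids $U(S)$.

By (E1) and (E2), a self-contained set is the set of descendants of some vertex in the graph of $X^{\rm sh}$. So there are at most $|X_+|$ such sets.

For each spread set $S$, fix points $x_1,x_2,\dots$ witnessing this, as a measurable function of $S$. Say that $x_i$ *succeeds* if $\mathcal A(x_i)$ holds and $X^{\rm sh}\setminus S$ avoids $B(x_i,Lr_0)$.

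Apply the Mecke formula (Lemma 7) to the sum over $S$. For fixed $S$, the remaining points form a Poisson process. Conditioning its shallow part to avoid $U(S)$ lowers the shallow intensity and leaves the deep intensity unchanged. The balls $B(x_i,Lr_0)$ are disjoint and have mass $O(1/N)$. So under this conditioning the successes are independent, each with probability at least $c$. Therefore
$$\mathbb E\,\#\{S\text{ self-contained and spread, with no success}\}\le(1-c)^{N^{c_0}}\,\mathbb E\,\#\{S\text{ self-contained}\}\le N(1-c)^{N^{c_0}}.$$

Now suppose that a component of $G$ has no deep point. Let $S$ be the symmetric set of descendants of one of its vertices. Then $S$ is self-contained, and it is spread by Claim 2. So w.h.p. some $x_i$ succeeds. By Lemma 2, a deep point has an edge to a shallow point of $B(x_i,Lr_0)$, which must belong to $S$. This is a contradiction. ∎

### B.4 Proof of Lemma 4

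**Step 1: caps touching both sides.** Let $p_0\in\Omega'$ and $q_0\in\Omega''$ be a closest pair, with geodesic midpoint $o_0$. By symmetry, $\langle p_0,q_0\rangle\ge0$. Put $\nu_0=(p_0+q_0)/(1+\langle p_0,q_0\rangle)$. Every $z\in\Omega'$ has $\langle q_0,z\rangle\le\langle q_0,p_0\rangle$, so
$$1-\langle\nu_0,z\rangle\ge\frac{1-\langle p_0,z\rangle}{1+\langle p_0,q_0\rangle}\ge\frac{|z-p_0|^2}4 .$$
Thus $p_0$ is the unique point of $\Omega'$ nearest to $o_0$, and it is a nondegenerate minimum of the distance on $\partial\Omega'$. The same holds for $q_0$ and $\Omega''$.

By the implicit function theorem, every $o$ near $o_0$ has unique nearest points in $\Omega'$ and $\Omega''$. They are $C^1$ functions of $o$, and they are the only critical points of the distance on the boundary near $p_0$ and $q_0$. The function $\operatorname{dist}(\cdot,\Omega')-\operatorname{dist}(\cdot,\Omega'')$ has derivative $2$ along the arc $p_0q_0$ at $o_0$.

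So for each $p\in\partial\Omega'$ near $p_0$, the outward normal geodesic from $p$ contains a unique equidistant point $o$ near $o_0$. Let $q$ be the point of $\Omega''$ nearest to $o$. The map $p\mapsto q$ is $C^1$, and the same construction from the other side gives a $C^1$ inverse. It is therefore locally bi-Lipschitz.

Fix such a $p$. Put $\nu=o/\langle o,p\rangle$ and $\psi(z)=1-\langle\nu,z\rangle$. Along the boundary, $\psi$ has nondegenerate minima equal to zero at $p$ and $q$. Its derivative along $n$ is positive and of order one near these points. Hence, uniformly in $p$,
$$\psi(z)\asymp|z-p|^2+\delta(z)\ \text{ on }\Omega',\qquad\psi(z)\asymp|z-q|^2+\delta(z)\ \text{ on }\Omega''. \tag{5}$$

**Step 2: planting a crossing edge.** Put $\ell=N^{-1/(d+2\alpha)}$, so that $\ell^2\ll r_0\ll\ell$. Let $T\cong\mathbb R^{D-1}$ be the tangent space of $\partial\Omega$ at $p$. We have $\nu\perp T$, and $\langle q,n(p)\rangle$ is bounded away from zero. So every $z\in\mathbb R^d$ has a unique expansion
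$$z=(1-\psi(z))\,p+w+b\,(q-p),\qquad w\in T,\ b\in\mathbb R .$$
Near $p$, the pair $(w,\psi)$ gives bi-Lipschitz coordinates on $\mathbb S$. Put $\sigma=1-\langle p,q\rangle$. When $|w|=O(\ell)$ and $\psi=O(\ell^2)$, expanding $|z|^2=1$ gives
$$\sigma b=|w|^2/2-\psi+O(\ell^3). \tag{6}$$
Near $q$, use $\psi$ and the projection onto the tangent space of $\partial\Omega$ at $q$ as coordinates.

Take small constants $\epsilon'\ll\epsilon<1$. We prescribe $d+1$ points by their tangential coordinate and their value of $\psi$:

- $x$, near $p$, at $(0,\ell^2/2)$;
- $y_i$, near $p$, at $(\epsilon\ell v_i,\ell^2)$, for $1\le i\le D$;
- $y_d$, near $q$, at $(0,\ell^2)$.

Allow errors of $\epsilon'\ell$ in the tangential coordinate and $\epsilon'\ell^2$ in $\psi$. At the boundary points nearest to these boxes, $\psi=O(\epsilon^2\ell^2)$. So the boxes lie in $\Omega$ at depth $\asymp\ell^2$, and each has mass $\asymp\ell^{d-2}\ell^{2+2\alpha}=1/N$.

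Consider the invertible linear map $z\mapsto(w/\ell,\langle\nu,z\rangle,\sigma b/\ell^2)$. By (6), up to errors $O(\epsilon')+o(1)$, it sends
$$y_i\mapsto(\epsilon v_i,\,1,\,\epsilon^2/2-1),\qquad \ell^2y_d/\sigma\mapsto(0,0,1),\qquad x\mapsto(0,\,1,\,-1/2).$$
The first $d$ of these vectors form a basis. The last is their combination with the positive coefficients $1/D,\dots,1/D,(1-\epsilon^2)/2$. So (E1) holds for $F=\{y_1,\dots,y_d\}$ when $\epsilon'$ is small.

Write the vector in (E2) as $\nu+\zeta$. Then $\langle\zeta,y_i\rangle=\psi(y_i)=O(\ell^2)$ for all $i\le d$. The vectors $y_1$, $y_d$ and $(y_i-y_1)/\ell$ for $2\le i\le D$ form a uniformly well-conditioned basis. Hence $|\zeta|=O(\ell)$, and consequently $\langle\zeta,p\rangle$ and $\langle\zeta,q\rangle$ are $O(\ell^2)$.

If $z\in\Omega$ lies in the cap of $\nu+\zeta$, then (5) gives
$$\psi(z)<\langle\zeta,z\rangle\le C\ell^2+C\ell\sqrt{\psi(z)}.$$
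So $\psi(z)\le C_1\ell^2$ for a constant $C_1\ge2$. The region $\Omega\cap\{\psi\le C_1\ell^2\}$ is shallow and has mass $O(1/N)$. With probability at least $c$, its points are exactly one in each box. In that case (E2) holds as well, and $x\to y_d$ is an edge.

**Step 3: anchoring both ends.** Condition on this configuration. The points $y_1,\dots,y_D$ are at distance $\asymp\ell\gg r_0$ from $x$. So, with probability at least $c$, both $\mathcal A(x)$ and $\mathcal A(y_d)$ hold and no other shallow point lies within $Lr_0$ of $x$ or $y_d$. By Lemma 2, a deep point of $\Omega'$ then has an edge to $x$, and a deep point of $\Omega''$ has an edge to $y_d$.

This trial depends only on the points in $B(p,C\ell)\cup B(q,C\ell)$. Since $p\mapsto q$ is bi-Lipschitz, there are $c\ell^{-(d-2)}$ trials with disjoint regions. They all fail with probability at most $\exp(-cN^{(d-2)/(d+2\alpha)})$. ∎

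### B.5 Proof of Lemma 5

Constants in this proof are absolute. Let $\epsilon$ be a small multiple of $s-s'$. Choose a cage that is $\epsilon$-dense in both $\{|b|=s\}$ and $\{|a|=s\}$. Its circles can be made disjoint by giving them distinct constant coordinates. Take $\theta\le\epsilon$ smaller than one tenth of the least distance between two circles.

By symmetry, it suffices to show that no point $x\in H_1(0.34)$ has an out-neighbor in $H_2(0.34)$. Write $\nu_x=(\nu_a,\nu_b)$ and
$$\Phi(t)=|\nu_a|\cos t+|\nu_b|\sin t,\qquad t_s=\arcsin s .$$
Thus $\Phi(t)$ is the maximum of $\langle\nu_x,\cdot\rangle$ on $\{|b|=\sin t\}$. The points other than $\pm x$ are $O(\epsilon)$-dense in $\{|b|=s\}$, so $\Phi(t_s)\le1+O(\epsilon)|\nu_x|$. Also $|\nu_x|\le4\Phi(t_s)$. Hence
$$\Phi(t_s)\le1+O(\epsilon),\qquad|\nu_x|\le5. \tag{7}$$

**Points inside the cage.** Suppose that $x\in H_1(s')$ has an out-neighbor in $H_2(0.34)$. Then $\Phi\ge1$ at some $t_1\le\arcsin s'$ and at some $t_2\ge\arccos0.34$. The function $\Phi$ is concave on $[0,\pi/2]$, so on $[t_1,t_2]$ we have $\Phi\ge1$ and $\Phi''=-\Phi\le-1$. It follows that
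$$\Phi(t_s)\ge1+\tfrac12(t_s-t_1)(t_2-t_s)\ge1+0.4(s-s'),$$
which contradicts (7).

**Points on the cage.** Let $x=(a,b)$ come from parameter $t$ on a circle. Let $x_-$ and $x_+$ be the adjacent points, from parameters $t_-<t<t_+$. Put
$$\nu^*=\frac{x_-+x_+}{1+\langle x_-,x_+\rangle}=x+O(\epsilon).$$
Then $\langle\nu^*,x_\pm\rangle=1$. For $y\in\mathbb S$, the number $1-\langle\nu^*,y\rangle$ has the sign of $\langle y-x_-,y-x_+\rangle$.

Before the perturbation, this inner product is positive for every point $y\ne x,x_\pm$ of the same circle, because the inscribed angle is acute. The margin is bounded below in terms of $\theta'$, so positivity persists for small $w$. All other points are too far away to lie in the cap of $\nu^*$. So $\nu^*$ is dual feasible, and $\langle\nu_x,x\rangle\ge\langle\nu^*,x\rangle$.

Write $t=\lambda t_-+(1-\lambda)t_+$ and $\omega=(t-t_-)(t_+-t)/2\ge\theta'^2/2$. The error formula for linear interpolation gives, for small $w$,
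$$u:=\frac{x-\lambda x_--(1-\lambda)x_+}{\omega}=(a,0)+O(\epsilon).$$
Since $\langle\nu_x,x_\pm\rangle\le1$, we have
$$\omega\langle\nu_x,u\rangle\ge\langle\nu_x,x\rangle-1\ge\langle\nu^*,x\rangle-1=\omega\langle\nu^*,u\rangle .$$
Therefore $|\nu_a|\sqrt{1-s^2}\ge1-s^2-O(\epsilon)$. With (7), this gives $|\nu_b|\le s+O(\epsilon)$ and $|\nu_a|\le(1-s^2)^{-1/2}+O(\epsilon)$. Every $y\in H_2(0.34)$ thus satisfies
$$|\langle\nu_x,y\rangle|\le0.34|\nu_a|+|\nu_b|\le0.7+O(\epsilon)<1,$$
so $y\notin F(x)$. None of these bounds depends on the added points. ∎

## C Proof of claims

### C.1 Proof of Claim 1

**Part 1.** Suppose the cap has geodesic radius greater than $3Rr(o)$ and its closure meets $B_{21}$. Then it contains two disjoint chart balls of radius $1.4$ inside $B_{28}$. Each contains a point of $X$, which contradicts (E2). So the cap has diameter at most $6+o(1)$ in the chart.

**Choice of $P$.** Let $\Lambda\in\mathcal K$ and $v\in\Lambda\cap B_{20}$. The Voronoi region of $v$ lies in $B(v,1)$. By general position, it shares a facet with the region of each $v'\in\operatorname{Del}_\Lambda(v)$. The directions from $v$ to the relative interior of this facet contain a spherical disc.

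The largest radius of such a disc is positive and lower semicontinuous on the compact set of triples $(\Lambda,v,v')$. So it exceeds some $\beta>0$. Let $P$ be the convex hull of a fine net on the sphere of radius $1/2$, such that the normal cone at each vertex has angular diameter less than $\beta$.

**Passing to a limit.** If part 2 or part 3 were false, there would be counterexamples with $\eta\to0$ and $N\to\infty$. Pass to a subsequence along which the labeled sets $\Lambda$ converge in $\mathcal K$. By general position, $F_\Lambda(v)$ and $\operatorname{Del}_\Lambda(v)$ are eventually constant. After a further subsequence and a rotation of $P$, the points of a gadget at $v$ are
$$x_z=v+\eta'(z+o(1)),\qquad z\in Z,$$
where $\eta'\asymp\eta$ and $v$ denotes the current center.

Take a point $x$ in the cell of $v$, and write $\operatorname{Cap}(x)=\{g>0\}$ as in (2). The Hessian of $g$ tends to $-I$, and $\{g>0\}$ is nonempty and bounded by part 1. So along a subsequence, $g$ converges in $C^2$ on bounded sets to
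$$g_\infty(y)=(t^2-|y-\xi|^2)/2$$
for some $t\ge0$ and $\xi\in\mathbb R^D$. We have $g_\infty\le0$ on $\Lambda\setminus\{v\}$ and $g_\infty(v)\ge0$. Also $g_\infty=0$ at the limits of the points of $F(x)$.

**Part 2.** The limits of the points of $F(x)$ lie in $\Lambda\setminus\{v\}$ and have $v$ in their convex hull. By general position they are $D+1$ distinct points. Their circumscribed ball has no point of $\Lambda\setminus\{v\}$ in its interior. So they form $F_\Lambda(v)$.

**Part 3, outgoing edges.** The other points of the gadget give $g_\infty(v)\le0$, so $g_\infty(v)=0$. Hence $\xi$ lies in the Voronoi region of $v$. It also lies in the region of the center of any other cell that receives an edge from $x$. All such centers therefore belong to $\operatorname{Del}_\Lambda(v)$.

Conversely, let $v'\in\operatorname{Del}_\Lambda(v)$. Choose a vertex $z$ of $P$ whose normal cone consists of directions to the relative interior of the facet shared with $v'$. Take $x=x_z$. This point is outside the convex hull of the other gadget points, so it has an edge to another cell. Thus $\xi$ lies on the boundary of the Voronoi region of $v$.

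For $z'\in Z\setminus\{z\}$ we have $g(x_z)>0\ge g(x_{z'})$. Dividing the difference by $\eta'$ and passing to the limit gives $\langle\xi-v,z-z'\rangle\ge0$. So $\xi-v$ lies in the normal cone at $z$, and $\xi$ lies in the relative interior of the facet shared with $v'$. The edge therefore goes to the cell of $v'$.

**Part 3, internal edges.** Let $z$ be the midpoint of an edge $z'z''$ of $P$, and take $x=x_z$. Then
$$0<g(x)\le g(x_z)-\tfrac12g(x_{z'})-\tfrac12g(x_{z''})=o(\eta).$$
Write $x=\sum_{y\in F(x)}\lambda_yy$ as a convex combination in the chart. Since $g$ vanishes on $F(x)$, strong concavity gives
$$\tfrac14\sum_y\lambda_y|y-x|^2\le g(x)=o(\eta).$$
So the total weight on other cells is $o(\eta)$.

Divide the identity $\sum_y\lambda_y(y-x)=0$ by $\eta'$ and pass to the limit. This expresses $z$ as a convex combination of $Z\setminus\{z\}$. An edge is a face of $P$, so the only such combination is $(z'+z'')/2$. Hence $x_z$ has edges to both $x_{z'}$ and $x_{z''}$. The edge graph of a polytope is connected, and so the gadget is connected. This contradicts the choice of counterexamples. ∎

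### C.2 Proof of Claim 2

We first show that edges which do not point outward are short. Let $x$ be shallow. Let $y=x\cos s+u\sin s\in F(x)$, where $u$ is a unit tangent vector at $x$ and $0<s<\pi$. We claim that, for $t\ge\sqrt\tau$,
$$\langle u,n(x)\rangle\ge-t\quad\Longrightarrow\quad s\le Ct. \tag{8}$$
We may assume that $t$ is small. Write $\nu_x=ax+\xi$ with $\xi\perp x$. By (3), $1<a\le1+C\tau$ and $|\xi|\le C$.

For a large constant $C_2$, choose a unit tangent vector $u'$ with $\langle u',n(x)\rangle\ge C_2\sqrt\tau$ and $|u-u'|\le Ct$. Since $\delta$ is $C^2$, the point $x\cos\sqrt\tau+u'\sin\sqrt\tau$ lies in $\Omega$. Applying (3) to it gives $\langle\xi,u'\rangle\le C\sqrt\tau$, and hence $\langle\xi,u\rangle\le Ct$. Now $1=\langle\nu_x,y\rangle=a\cos s+\langle\xi,u\rangle\sin s$ implies $1-\cos s\le C\tau+Cts$. This proves (8).

Let $S$ be a set of shallow points closed under out-edges. Take $x_0\in S$ and $\sqrt\tau\le t\le t_0$, where $t_0\le1/10$ is a small constant. In the chart at $x_0$, follow a climbing curve for the coordinate along $n(x_0)$. At each vertex $x$ within distance $t$ of $x_0$, the outgoing direction satisfies $\langle u,n(x)\rangle\ge-Ct$. By (8), the first vertex outside $B(x_0,t)$ is within $C_3t$ of $x_0$, for a constant $C_3\ge1$. So every point of $S$ has a companion in $S$ at distance between $t$ and $C_3t$.

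Put $t_j=t_0(3C_3)^{-j}$. Given $2^j$ points of $S$ that are $t_j$-separated, add to each a companion at distance between $t_{j+1}$ and $t_j/3$. This gives $2^{j+1}$ points that are $t_{j+1}$-separated. Start from one point and continue while $t_{j+1}\ge\sqrt\tau$. All the points stay within $t_0$ of the first, and there are at least $c\log N$ doublings. So $S$ is spread for a suitable $c_0>0$. ∎

## D Auxiliary lemmas

**Lemma 6 (Planar duality).** *Let $E\subseteq[0,1]^2$ be compact. Either a path in $[0,1]^2\setminus E$ joins the left and right sides, or a connected subset of $E$ meets both the bottom and top sides.*

*Proof.* Cover the square by a fine Hex board, and color a closed tile black if it meets $E$. By the Hex theorem (Gale, 1979), there is a white left-right crossing or a black bottom-top crossing. If no board has a white crossing, take a Hausdorff limit of black crossings as the mesh tends to zero. This limit is a connected subset of $E$ that meets both sides. ∎

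**Lemma 7 (Mecke formula; Last and Penrose, 2017, Chapter 4).** *Let $\Xi$ be a Poisson process with finite non-atomic intensity $\lambda$. For every $j\ge1$ and every measurable $h\ge0$,*
$$\mathbb E\sum_{S\subseteq\Xi,\ |S|=j}h(S,\Xi\setminus S)=\frac1{j!}\int\mathbb E\,h(\{z_1,\dots,z_j\},\Xi)\,\lambda(dz_1)\cdots\lambda(dz_j).$$
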